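# On the Order of Momentum and Normalization in Weighted AdaGrad: Exact Rates and a Separation from Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted AdaGrad can be combined with momentum in two orders. AdaHB and AdaNAG normalize each gradient and then average, while Adam averages and then normalizes. We prove that the order changes the polynomial convergence rate in smooth non-convex optimization with bounded stochastic gradients. Let the weights be exponential with memory $n=1/(1-\beta_2)$, and let the stabilizer be small. With optimally tuned learning rate and momentum, the worst-case mean squared gradient of AdaHB, AdaNAG and RMSProp over $T$ steps is $\tilde\Theta((nT)^{-1/4}+1/n)$. The previous bound was $O(n^{-1/2})$. With the same weights, Adam attains $O(T^{-2/5}+1/n)$ with coordinate-wise learning rates and $O(T^{-1/2}+1/n)$ with a global one. Momentum therefore gives a polynomial speedup in one order and none in the other.

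## 1 Introduction

We consider the non-convex stochastic problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $\nabla f$ is $L$-Lipschitz, $f(x_1)-\inf f\le\Delta$, and only noisy gradients $g_t$ are available. We measure convergence by
$$R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2 .$$

**Momentum mechanisms.** Zou and Shen [1] combined a weighted form of AdaGrad [3] with heavy ball and Nesterov momentum. They called the resulting methods AdaHB and AdaNAG, and their common generalization AdaUSM. Their Eq. (9) isolates the difference from Adam [4]. Up to a constant factor, the two steps are
$$\text{AdaHB: }-\sum_{i\le t}\mu^{t-i}\eta_i\,g_i,\qquad\qquad\text{Adam: }-\eta_t\sum_{i\le t}\mu^{t-i}g_i .$$
A later version of their paper [2] argues that the first order is the better one. That order reappears in LaProp [9] and in [10], and the experiments in [11] find the two close at fixed momentum. We know of no result showing that the order affects the exponent of $T$.

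**Adaptive learning rate.** The theorem of [1] gives convergence when the weights $a_t$ satisfy $\log\sum_{t\le T}a_t=o(\sqrt T)$. Adam and RMSProp [5] use $a_t=(1-1/n)^{-t}$, for which this logarithm is about $T/n$. For fixed $n$ they need not converge [6]. The bounds of [7, 8] contain a term of order $n^{-1/2}$ and, like that of [1], get worse as the momentum grows. They yield the rate $T^{-1/2}$ only when the memory is comparable to the whole run.

In this paper we determine the rate of AdaUSM for these weights and show that Adam is faster. Our contributions are as follows.

- We replace the term $n^{-1/2}$ for AdaUSM by $(\eta/n)^{1/3}+1/n$, where $\eta\le n^{-1/2}$ is the base learning rate.
- We prove a lower bound that holds for every learning rate and momentum factor, and matches the tuned upper bound up to logarithms.
- We prove that Adam with large momentum beats this lower bound by a power of $T$, without clipping.

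## 2 Notations and Preliminaries

**Notations.** The coordinates are divided into $J$ blocks, each with its own learning rate. The case $J=d$ is coordinate-wise, and $J=1$ is global. We write $g_{t,k}$ for block $k$ of $g_t$, and multiply and divide blockwise. Let $\bar g_t=\nabla f(x_t)$, and let $\mathbb E_t$ be the expectation given $g_1,\dots,g_{t-1}$. The constants $C,c$ and those in $\lesssim$ are absolute. A tilde hides powers of $\log T$.

**Assumption.** As in [8], the stochastic gradients are unbiased and bounded:

**(A1)** $\mathbb E_tg_t=\bar g_t$;

**(A2)** $\|g_{t,k}\|\le G$ for all $t$ and $k$.

Condition (A2) is stronger than the second-moment condition of [1]. The law of $g_t$ may depend on the past; see Remark 2.

**Parameters.** The memory $n\ge2$ is an integer, the stabilizer satisfies $0<\epsilon\le G$, and the momentum factor is $\mu\in[0,1)$. We set
$$\beta=1-1/n,\qquad\theta=1-\mu,\qquad\Lambda=\log(T+G^2/\epsilon^2),$$
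and assume $n\Lambda\le T$ throughout.

## 3 Weighted AdaGrad with Two Orders of Momentum

Both algorithms use the adaptive learning rate
$$v_{t,k}=\beta v_{t-1,k}+\frac{\|g_{t,k}\|^2}{n},\qquad b_{t,k}=\sqrt{v_{t,k}}+\epsilon,\qquad\eta_{t,k}=\frac{\eta}{b_{t,k}},\qquad v_0=0 .$$
The base rate $\eta>0$ is constant and may depend on $T$. We omit bias correction.

> **Algorithm 1 (AdaUSM).** Choose $\lambda\in[0,1]$, set $m_0=0$, and iterate
> $$m_t=\mu m_{t-1}-\theta\eta_tg_t,\qquad x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).$$

> **Algorithm 2 (Adam).** Set $p_0=0$ and iterate
> $$p_t=\mu p_{t-1}+\theta g_t,\qquad x_{t+1}=x_t-\eta_tp_t .$$

The factor $\theta$ in Algorithm 1 only rescales $\eta$. AdaHB is the case $\lambda=0$, and AdaNAG is $\lambda=1$. For $\mu=0$ both algorithms are RMSProp.

### 3.1 Main results

The three theorems below are proved in the supplementary material.

**Theorem 1.** *For every integer $w$ with $1/\theta\le w\le n$, AdaUSM satisfies*
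$$R_T\le C\left[\frac{G\Delta}{\eta T}+JGL\eta w+JG^2\sqrt{\frac{\Lambda}{nw}}+JG^2\sqrt{\frac\Lambda T}\right].$$

**Theorem 2.** *Let $T$ be sufficiently large, and suppose that*
$$\log^3T\le n\le\frac{T}{\log^3T},\qquad T^{-10}\le\epsilon\le\frac1{100T}.\tag{1}$$
*For every $\eta>0$, $\mu\in[0,1)$ and $\lambda\in[0,1]$, there is a one-dimensional problem with $G=L=\Delta=1$ on which AdaUSM satisfies*
$$R_T\ge\frac{c}{\log^{10}T}\min\left\{\frac1{\sqrt n},\ \frac1{\eta T}+\Big(\frac\eta n\Big)^{1/3}+\frac1n\right\}.$$

**Theorem 3.** *Let $\theta\ge\max\{1/n,T^{-1/2}\}$ and $\mathcal E=\frac{\Delta}{\eta T}+JL\eta+JG\theta$. Then Adam satisfies*
$$R_T\le C\left[G\mathcal E+J(L\eta/\theta)^2\right].$$
*If $J=1$, or more generally if $f$ is a sum of functions of single blocks, then*
$$R_T\le C\,(G+L\eta/\theta)\,\mathcal E .$$

**Corollary 1.** *Assume (1), fix $d$, and let $G=L=\Delta=1$. With the best $\eta,\mu,\lambda$, the worst-case value of $R_T$ is as follows.*

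| Method | Rate | At $n=\sqrt T$ |
|---|---|---|
| AdaHB, AdaNAG, RMSProp (any $J$) | $\tilde\Theta((nT)^{-1/4}+1/n)$ | $\tilde\Theta(T^{-3/8})$ |
| Adam, coordinate-wise | $O(T^{-2/5}+1/n)$ | $O(T^{-2/5})$ |
| Adam, global | $O(T^{-1/2}+1/n)$ | $O(T^{-1/2})$ |

*Proof.* In Theorem 1 take $\mu=0$, $\eta=\max\{n^{1/4}T^{-3/4},n^{-2}\}$ and $w=\lceil(\eta\sqrt n)^{-2/3}\rceil$. For the lower bound, pad the problem of Theorem 2 with unused coordinates and use
$$\max\{1/(\eta T),(\eta/n)^{1/3}\}\ge(nT)^{-1/4},\qquad n^{-1/2}\ge(nT)^{-1/4}.\tag{2}$$
For the second row take $\theta=\max\{1/n,T^{-2/5}\}$ and $\eta=\theta^{3/2}$. For the third take $\eta=\theta=\max\{1/n,T^{-1/2}\}$. ∎

**Remark 1.** For $n=T^\gamma$, the separation is polynomial when $1/3<\gamma<1$ in the global case and when $1/3<\gamma<3/5$ in the coordinate-wise case. The three rates reach order $1/n$ at $T\approx n^3$, $n^{5/2}$ and $n^2$, respectively. The comparison is at equal weights and a small stabilizer. It disappears, up to logarithms, when $n$ is nearly $T$.

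**Remark 2.** In the coordinate-wise case, Theorem 2 also holds in dimension two for an oracle $g(x,\xi_t)$ with i.i.d. $\xi_t$. Our oracle has a finite tree of histories. At each node and outcome, append a second gradient coordinate $\pm a$ with a fair sign; $f$ does not depend on this coordinate. The next position is strictly monotone in the appended value, so all but finitely many $a\in(0,1]$ lead to positions not used before. Then $x_t$ determines the history. At all other points set $g(x,\xi)=\nabla f(x)$.

## 4 Relationship with Earlier Results on Adam/RMSProp

### 4.1 Adam

If $\mu\le\beta$, a block of Adam's step has length at most $\eta\sqrt{\theta n}$. A large gradient also shrinks the effect of all stored momentum at once. In AdaUSM the stored momentum has already been scaled. Speed gathered where gradients were small can therefore carry the iterate up a steep slope (Lemma 3).

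Guo et al. [12] analyze Adam with large momentum when the scaling factors are bounded above and below. Applied here, their constants are polynomial in $1/\epsilon$. Ahn and Cutkosky [15] obtain optimal rates for Adam with clipped increments and model averaging. Our proof of Theorem 3 borrows from their work and from [14] the device of pairing each gradient with the preceding increment. It needs neither clipping nor averaging.

### 4.2 RMSProp

The closest upper bounds are those of [7, 8]. Dereich and Jentzen [13] control the dependence on the hyperparameters under a non-degeneracy condition on the noise, which we do not assume.

The cube root has an informal explanation. Starting from a small $v_t$, the iterate can travel $\eta\sqrt{nw}$ in $w$ steps. Over this distance, smoothness permits a slope of $\eta\sqrt{nw}$. Bounded noise can hide a slope of $1/w$ for these steps. Resetting $v_t$ takes about $n$ steps, so the objective can rise by
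$$\eta\min\{\eta w,(nw)^{-1/2}\}$$
per step. The best $w$ gives $\eta(\eta/n)^{1/3}$. The height gained pays for a long noisy descent, during which the gradient stays large.

Hiding a slope behind rare large gradients is the idea of Reddi et al. [6]. History-dependent oracles are used for sharp heavy-tailed lower bounds in [18].

## 5 Conclusion

We determined the tuned worst-case rate of AdaHB, AdaNAG and RMSProp with exponential weights, up to logarithms. Momentum applied after normalization cannot improve its exponent, while momentum applied before normalization can. Our results for Adam are upper bounds, and its exact coordinate-wise rate remains open.

---

# Supplementary Material

Section A collects preliminary lemmas. Sections B, C and D prove Theorems 1, 2 and 3. Dividing $f$, $g_t$ and $\epsilon$ by $G$ leaves the iterates unchanged, so we assume $G=1$.

## A Preliminary lemmas

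Fix a block and drop its index. Then $\epsilon\le b_t\le1+\epsilon\le2$. Define
$$u_t=g_t/b_t,\qquad\hat b_t=\sqrt{\beta v_{t-1}}+\epsilon,\qquad r_t=1-\hat b_t/b_t\in[0,1].$$
Comparison with a predictable denominator, and the logarithmic sum below, are standard [16, 1, 8].

**Lemma 1.** *For any interval $I$ of $j$ steps:*

(a) $\sum_{t\in I}r_t\le\Lambda+j/n$;

(b) $\|u_t\|^2\le\min\{n,2nr_t\}$, *and so* $\sum_{t\in I}\|u_t\|^2\le2(j+n\Lambda)$;

(c) $b_t\ge\sqrt\beta\,b_{t-1}$ *and* $|b_{t-1}/b_t-1|\le r_t+1/n$.

*In particular, $\sum_{t\le T}r_t\le2T/n$ and $\sum_{t\le T}\|u_t\|^2\le4T$.*

*Proof.* We have $\sqrt\beta\,b_{t-1}\le\hat b_t\le\min\{b_{t-1},b_t\}$ and $\beta^{-1/2}\le1+1/n$. These give (c). They also give
$$r_t\le\log(b_t/\hat b_t)\le\log(b_t/b_{t-1})+1/n,$$
which sums to (a). For (b), use $\|g_t\|^2\le nv_t$ and
$$\|g_t\|^2=n(b_t-\hat b_t)(\sqrt{v_t}+\sqrt{\beta v_{t-1}})\le2nr_tb_t^2.\qquad∎$$

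The next lemma is the usual auxiliary-sequence form of momentum; see [17].

**Lemma 2.** *For AdaUSM let $y_1=z_1=x_1$, $y_{t+1}=y_t+m_t$ and $z_{t+1}=z_t-\eta u_t$. Then*
$$z_t-y_t=\frac\mu\theta m_{t-1}=-\eta\sum_{i<t}\mu^{t-i}u_i,\qquad y_{t+1}=\mu y_t+\theta z_{t+1},$$
$$x_t=y_t+\lambda\theta(z_t-y_t),\qquad x_{t+1}-x_t=(1-\lambda\theta)m_t-\lambda\theta\eta u_t .$$
*Moreover, $\sum_t\|x_{t+1}-x_t\|^2\le\eta^2\sum_t\|u_t\|^2$.*

*Proof.* The identities follow by induction from $\mu m_{t-1}=m_t+\theta\eta u_t$. The last one expresses the increments of $x$ as the convolution of $-\eta u$ with a nonnegative kernel of mass one. Young's inequality gives the final claim. ∎

## B Proof of Theorem 1

Normalization can make the expected step point uphill. We show that if this happens where the gradient has been large for $w$ steps, those steps have already paid for it.

**Proposition 1.** *Fix a block. Let $\omega_t=\sum_{i=t-w}^{t-1}\|\bar g_{i+1}-\bar g_i\|$ for $t>w$, and let $\omega_t=0$ otherwise. Then*
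$$\frac18\,\mathbb E\sum_t\|\bar g_t\|^2\le\mathbb E\sum_t\langle\bar g_t,u_t\rangle+2\,\mathbb E\sum_t\omega_t\|u_t\|+CT\sqrt{\frac\Lambda{nw}}+C\sqrt n\,\Lambda .$$

*Proof of Theorem 1 assuming Proposition 1.* For the full vectors, smoothness gives
$$\eta\langle\bar g_t,u_t\rangle\le f(z_t)-f(z_{t+1})+\tfrac12L\eta^2\|u_t\|^2+L\eta\|z_t-x_t\|\|u_t\| .$$
By Lemmas 1 and 2 and Young's inequality,
$$\sum_t\langle\bar g_t,u_t\rangle\le\frac\Delta\eta+L\eta\Big(\frac12+\frac\mu\theta\Big)\sum_t\|u_t\|^2\le\frac\Delta\eta+4JL\eta wT .$$
Similarly,
$$\sum_{t,k}\omega_{t,k}\|u_{t,k}\|\le L\sum_{t>w}\sum_{i=t-w}^{t-1}\|x_{i+1}-x_i\|\|u_t\|\le4JL\eta wT .$$
Sum Proposition 1 over the blocks, divide by $T$, and use $\sqrt n\,\Lambda/T\le\sqrt{\Lambda/T}$. ∎

*Proof of Proposition 1.* Put
$$q_t=\mathbb E_tr_t,\qquad D_t=\|\bar g_t\|^2/\hat b_t,\qquad\phi_t=\mathbb E_t\langle\bar g_t,u_t\rangle,\qquad\tau=128\Lambda/w .$$
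Since $u_t=(1-r_t)g_t/\hat b_t$ and $\|g_t\|\le1$,
$$\phi_t\ge D_t-\|\bar g_t\|q_t/\hat b_t .\tag{3}$$
Call $t$ *good* if $\|\bar g_t\|\ge2q_t$, and *bad* otherwise. A good step has $\phi_t\ge D_t/2$. For a bad step, Lemma 1(b) gives
$$-\phi_t\le\|\bar g_t\|\,\mathbb E_t\|u_t\|\le\|\bar g_t\|\sqrt{2nq_t}\le2q_t\sqrt{n\|\bar g_t\|}.\tag{4}$$
Assign each bad step to the first of the following five classes that applies. Membership is determined before $g_t$ is drawn. We bound the expected sum of $-\phi_t$ over each class.

*Class 1: $t\le w$.* By (4) and Lemma 1(a), the sum is at most $4\sqrt n\,\Lambda$.

*Class 2: $\|\bar g_t\|\le\tau$.* By (4), the sum is at most $4T\sqrt{\tau/n}$.

*Class 3: $\|\bar g_t\|\le2\omega_t$.* The sum is at most $2\,\mathbb E\sum_t\omega_t\|u_t\|$.

For any remaining bad $t$, let $I_t=\{t-w,\dots,t-1\}$. Each $i\in I_t$ has $\|\bar g_i\|\ge\|\bar g_t\|/2>\tau/2$. Since $\beta^w\ge1/4$, it also has $\hat b_i\le2\hat b_t$. Hence $D_i\ge D_t/8$.

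*Class 4: more than half of $I_t$ is bad.* Each bad $i\in I_t$ has $q_i>\tau/4$, so $\sum_{I_t}q_i>16\Lambda$. On the other hand, $\sum_{I_t}r_i\le2\Lambda$ always. The inequality $e^{-r}\le1-r/2$ on $[0,1]$ gives $\mathbb E_ie^{q_i/2-r_i}\le1$, and therefore
$$\mathbb E\exp\sum_{i\in I_t}(q_i/2-r_i)\le1 .$$
Thus $t$ belongs to this class with probability at most $e^{-6\Lambda}\le T^{-6}$. Since $-\phi_t\le\sqrt n$, the sum is at most $\sqrt n$.

*Class 5: at least half of $I_t$ is good.* By (3),
$$-\phi_t\le\frac{q_tD_t}{\tau}\le\frac{16q_t}{w\tau}\sum_{i\in I_t\text{ good}}D_i .$$
Exchange the order of summation. The variable $D_i\mathbf 1_{\{i\text{ good}\}}$ is known before step $i$, and
$$\mathbb E_i\sum_{t:\,i\in I_t}q_t=\mathbb E_i\sum_{t:\,i\in I_t}r_t\le2\Lambda .$$
The sum over this class is therefore at most $\frac14\mathbb E\sum_{i\text{ good}}D_i$.

Adding the good steps and the five classes yields
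$$\frac14\,\mathbb E\sum_{t\text{ good}}D_t\le\mathbb E\sum_t\langle\bar g_t,u_t\rangle+2\,\mathbb E\sum_t\omega_t\|u_t\|+4T\sqrt{\tau/n}+5\sqrt n\,\Lambda .$$
Finally, $D_t\ge\|\bar g_t\|^2/2$, and
$$\mathbb E\sum_{t\text{ bad}}\|\bar g_t\|^2\le2\,\mathbb E\sum_tq_t\le4T/n\le4T/\sqrt{nw}.\qquad∎$$

## C Proof of Theorem 2

Let $d=1$ and $x_1=0$. Throughout, $T$ is large, and $\Lambda\asymp\log T$ by (1). The *state* before step $t$ is $(x,y,z,m,v)=(x_t,y_t,z_t,m_{t-1},v_{t-1})$. Put
$$N=\lceil\Lambda\max\{n,1/\theta\}\rceil,\qquad\text{so that}\qquad\beta^N,\mu^N\le\epsilon^2 .$$

**The oracle.** Let $a\in[-1,0]$ and $a\le f'(x_t)\le1$. The oracle *shows* $a$ by returning $1$ with probability $(f'(x_t)-a)/(1-a)$, and returning $a$ otherwise. This is unbiased. We call the outcome $1$ a *failure*; its probability is at most $f'(x_t)-a$. Wherever a strategy below is unspecified, the oracle returns the exact gradient.

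**Ramps.** A *ramp* with center $x_0$, half-width $\ell$ and peak $h\le\min\{\ell,1\}$ is a stretch on which $f'(x)=h(1-|x-x_0|/\ell)_+$. Across it, $f$ rises by $h\ell$.

We use three facts.

**(F1)** By Lemma 1(b), $\sum|u_t|\le2j$ over any interval of at most $j$ steps, provided $j\ge n\Lambda$. Splitting the sum in Lemma 2 into pieces of length $N$ gives $|z-x|\le|z-y|\le3\eta N$. Hence $x$ moves at most $8\eta j$ within $j\ge N$ steps. Also, $|m|\le\eta\sqrt n$.

**(F2)** Call a state *calm* if $v\le2\epsilon^2$ and $|m|\le2\eta$. The initial state is calm. Any state becomes calm after $N$ steps with $|g_t|\le\epsilon$, and such steps preserve calmness. Whenever $v\le2\epsilon^2$, the gradient $-\epsilon$ gives $-u_t\in[1/3,1]$.

**(F3)** A *burst* of length $w$ starts from a calm state and shows $-\epsilon U$ for $w$ steps, where $U=\max\{1,\sqrt{n/w}\}$. Until a failure,
$$v\le2\epsilon^2+\epsilon^2U^2\min\{1,w/n\}=3\epsilon^2,$$
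so $-u_t\in[U/3,U]$. Note that $Uw\le U^2w=\max\{n,w\}$.

The hard problem first lifts the iterate and then lets it descend slowly. A *climb of height $H$* consists of numbers $0\le X'\le X$, a function $f$ on $(-\infty,X]$, and an oracle, with two properties:

- The derivative $f'$ vanishes outside disjoint ramps contained in $[0,X']$, and $f(X)-f(0)=H$.
- With probability at least $3/4$, the iterates remain at most $X$ until they reach, by time $T/2$, a calm state with $m\ge0$, $y\ge X'$ and $X-\eta T/100\le z\le X$.

**Proposition 2.** *If $\eta T\ge1$ and $1/\theta\le T/\Lambda^2$, there is a climb of height $H\gtrsim\eta T\rho/\Lambda^3$, where*
$$\rho=\min\big\{n^{-1/2},\ \max\{(\eta/n)^{1/3},1/n\}\big\}.$$

**Lemma 3.** *Let $\Lambda^2-1\le w\le1/\theta$, $j=\lfloor10^{-4}w/\Lambda\rfloor$ and $V=\theta\eta Uw/12$. Suppose a burst of length $w$ starts with $m\ge0$ and has no failure. Then in each of the next $j$ steps, whatever the gradients, $m_t>0$ and $x_{t+1}-x_t\ge V$.*

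**Lemma 4.** *Let $\eta T\ge1$ and $1/\theta\le T/\Lambda^2$. Given a climb of height $H$, put $s^2=\min\{10^{-6},(1+H)/(70\eta T)\}$. If $s^2\ge1/T$, the climb extends to a problem with $G=L=\Delta=1$ and $R_T\gtrsim s^2$.*

*Proof of Theorem 2 assuming these statements.* By Lemma 2 and (F1), every run satisfies
$$|x_t|\le D:=\max\{2,\ 2\eta T\min\{1,2\theta T\}\}.$$
Let $f'=-1/(2D)$ on $(-\infty,D]$, let it increase linearly to zero on $[D,D+1]$, and let it vanish afterwards. Exact gradients then give
$$R_T=1/(4D^2).\tag{5}$$
This settles the case $\eta T<1$.

Next suppose $1/\theta>T/\Lambda^2$, and take $w=\lfloor T/\Lambda^2\rfloor$ in Lemma 3. If $jV<2$, then $\theta\eta T^2\lesssim\Lambda^5$, and (5) gives $R_T\gtrsim\Lambda^{-10}$. If $jV\ge2$, perform one burst on flat ground. It fails with probability at most $\epsilon Uw\le1/100$. Let $x^\circ$ be its endpoint in the absence of failure, and set $f'(x)=\min\{1,(x-x^\circ)_+\}$. By Lemma 3, at least $j/2$ iterates then have $f'=1$. Thus $R_T\gtrsim\Lambda^{-3}$.

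In the remaining case, Proposition 2 gives
$$s^2\gtrsim\Lambda^{-3}\min\{1,\ 1/(\eta T)+\rho\}.$$
By (2) this is at least $c\Lambda^{-3}T^{-1/2}\ge1/T$, so Lemma 4 finishes the proof. ∎

*Proof of Lemma 3.* After the burst, $m\ge(1-\mu^w)\eta U/3\ge2V$. Over the next $j$ steps, Lemma 1(b) gives
$$\theta\eta\sum|u_t|\le\theta\eta\sqrt{2j(j+n\Lambda)}\le0.02\,\theta\eta Uw\le V/4 .$$
Since $\mu^j\ge1-10^{-4}$, we have $m_t\ge1.7V$ throughout. As $\theta\le1/w$ is small, Lemma 2 gives $x_{t+1}-x_t\ge1.7(1-\theta)V-V/4\ge V$. ∎

*Proof of Lemma 4.* Put $W=10\eta sT$, so that $W\ge s$ and $W\ge10\eta\sqrt T$. Set $f'=-s$ on $[X+W,X+7W]$ and $f'=0$ beyond $X+8W$. Interpolate linearly on the two remaining intervals. Then $f'$ is $1$-Lipschitz. The total drop is $7sW\le1+H$, so $f(0)-\inf f\le1$.

After a successful climb, show $\min\{f'(x_t),-\epsilon\}$ until $z\ge X+4W$. A failure has total probability at most $1/100$. Without one, $x_t$ is non-decreasing and at most $z_t$, so $|g_t|$ is non-decreasing. Hence $v_t\le2g_t^2$ and $-u_t\ge1/3$. This phase lasts at most $0.03T+120sT+1\le T/4$ steps. Since $\eta\sqrt n\le W$, it ends with $z\le X+5W$.

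From then on, return $\pm1$ with mean $f'(x_t)$. Now $b_t$ is predictable, and at the $i$th such step $b_t^2\ge1-\beta^i\ge\frac12\min\{1,i/n\}$. Hence $\sum b_t^{-2}\le4T$ and $\sum b_t^{-1}\le2T$. By Kolmogorov's inequality, the martingale part of $z$ stays within $W$ with probability at least $0.96$.

On this event, induction gives
$$z\in[X+3W,X+7W],\qquad x,y\in[X',X+7W].$$
Indeed, $-s\le f'\le0$ on the latter interval, so the accumulated drift of $z$ lies in $[0,2\eta sT]\subset[0,W]$. The claims for $x$ and $y$ follow from the convex combinations in Lemma 2.

After $N\le T/8$ such steps, $y\ge X+3W-3\eta N\mu^N\ge X+W$. Thus $f'(x_t)=-s$ for at least $T/9$ steps, with probability at least $1/2$. ∎

*Proof of Proposition 2.* Here $N\le2T/\Lambda$. Call a failure *fatal* if it occurs where $f'=0$; after one, we abandon the climb. Put
$$w_0=\max\{(\eta\sqrt n)^{-2/3},\Lambda^2\}.$$

**Case 1: $\eta<n^{-2}$.** Here $\rho=1/n$. Use one ramp on $[0,2\ell]$, with $\ell=\eta T/200$ and $h=10^{-3}/(n\Lambda)$. Set $X'=2\ell$ and $X=5\ell$. Show $-\epsilon$ until $z\ge4\ell$.

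A fatal failure has probability at most $1/100$. Each step fails with probability at most $2h$. So with probability at least $0.9$, the number $F$ of failures is at most $20hT$.

A failure moves $z$ left by at most $\eta\sqrt n$. Every other step moves it right, and by at least $\eta/3$ unless a failure occurred in the preceding $\lceil n\Lambda\rceil$ steps. In $\lceil T/4\rceil$ steps the advance would therefore be at least $\eta T/12-2\eta n\Lambda F\ge4\ell$.

Once $z\ge3\ell$, (F1) gives $x,y\ge2\ell$. Reaching $4\ell$ takes at least $\ell/\eta-1\ge2N$ further steps. The first $N$ make the state calm, and the next $N$ make $m$ positive. We obtain a climb of height $h\ell\gtrsim\eta T\rho/\Lambda$.

**Case 2: $\eta\ge n^{-2}$ and $1/\theta>w_0$.** Take $w=\lfloor1/\theta\rfloor$, and take $j,V$ from Lemma 3. A round consists of a burst on flat ground followed by $j+N$ exact gradients.

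Along the failure-free trajectory, place a ramp starting at the endpoint of each burst, with $\ell=jV/2$ and $h=\min\{\ell,1\}$. By Lemma 3 the iterate crosses it within $j$ steps and keeps $m>0$. The next $N$ gradients vanish, so the round ends calm, with $y$ beyond the ramp. The trajectory is monotone, so later ramps do not affect earlier steps.

Perform $Q=\lfloor T/(6N)\rfloor$ rounds, and let $X$ be the final value of $z$. A failure has probability at most $Q\epsilon Uw\le1/100$. Since $\ell\gtrsim\eta Uw/\Lambda$,
$$h\ell\gtrsim\Lambda^{-2}\eta\max\{n,w\}\min\{\eta w,1/U\}\gtrsim\Lambda^{-3}\eta N\rho .$$
Here we used $\eta w\gtrsim(\eta/n)^{1/3}$ and $U\le\sqrt n$. Hence $H=Qh\ell\gtrsim\eta T\rho/\Lambda^3$.

**Case 3: $\eta\ge n^{-2}$ and $1/\theta\le w_0$.** Now $w_0\le n$ and $N=\lceil n\Lambda\rceil$. Set
$$w=\lceil24w_0\rceil,\qquad\ell=\frac{\eta Uw}{12},\qquad h=\min\Big\{\ell,\frac1{4w}\Big\},\qquad N_1=C_1\Lambda N,\qquad P=20\eta N_1,$$
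where $C_1$ is a sufficiently large constant. Note that $Uw\le25n\le N$. Place ramps with centers $P,2P,\dots,QP$, where $Q$ is chosen below, and let $X=(Q+1)P$.

A round at ramp $i$ starts calm and has three phases:

1. While $x<iP-\ell$, show $-\epsilon$.
2. Perform a burst of length $w$, stopping at a failure.
3. Return exact gradients until $N$ consecutive ones are at most $\epsilon$.

The round ends calm by (F2). If its burst had no failure, proceed to ramp $i+1$. Otherwise repeat the round at ramp $i$.

*A completed burst crosses the ramp.* It advances $z$ by at least $\eta Uw/3=4\ell$. Throughout, $|m|\le2\eta U$, so $|z-x|\le2\eta U/\theta\le\ell$. Thus $x$ advances by at least $2\ell$. Since $\mu^w\le e^{-24}$, the burst ends with $m>0$. Phase 3 then consists of $N$ zero gradients and leaves $y$ beyond the ramp.

*After a failure on the ramp, phase 3 lasts at most $N_1$ steps.* By (F1), no other ramp is reached in that time. All gradients in this phase are nonnegative.

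Suppose first that $m$ stays positive for $4N$ steps. Then $m_t\le\mu m_{t-1}$ and $\theta\eta u_t\le\mu m_{t-1}$. The last $2N$ gradients are therefore at most $2\epsilon^4\sqrt n/\theta\le\epsilon$, and the phase ends.

Otherwise $m$ becomes nonpositive within $4N$ steps and stays so. From then on $x$ is non-increasing. Divide the neighborhood of the ramp into at most two intervals where $f'\le\epsilon$, and $O(\Lambda)$ intervals where $\gamma\le f'\le2\gamma$ for some $\gamma\ge\epsilon$.

Spending $N$ steps in an interval of the first kind ends the phase. The iterate cannot spend more than $3N$ steps in one of the second kind. After $N$ steps there, $v\le5\gamma^2$ and so $u_t\ge1/4$. After $N$ more, $m\le-\eta/5$. The next $N$ steps move $x$ left by at least $\eta N/5>2\ell$. This proves the claim.

*Counting rounds.* By the claim and (F1), from the first burst at ramp $i$ until the end of the successful round, $x$ stays within $10\eta N_1=P/2$ of $iP$. So no other ramp interferes, and phase 1 takes place on flat ground. By (F1) and (F2), phase 1 lasts $O(P/\eta)$ steps. Every round therefore lasts at most $C_2\Lambda N$ steps.

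Take $Q=\lfloor T/(40C_2\Lambda N)\rfloor$, which is positive by (1). Given the past, a burst fails with probability at most $w(h+\epsilon U)\le1/2$. By Markov's inequality, with probability at least $0.8$ there are $Q$ successes or a fatal failure within $10Q$ rounds. These rounds take at most $T/4$ steps.

A fatal failure in them has probability at most $\epsilon T+10Q\epsilon Uw\le0.02$. After the last success, $0\le X-z\le P\le\eta T/100$. We thus have a climb. Its height is
$$H=Qh\ell\gtrsim\frac{T}{n\Lambda^2}\cdot\eta n\min\{\eta w,(nw)^{-1/2}\}\gtrsim\frac{\eta T\rho}{\Lambda^3},$$
because $\eta w\ge(\eta/n)^{1/3}$ and $(nw)^{-1/2}\gtrsim\min\{(\eta/n)^{1/3},n^{-1/2}/\Lambda\}$. ∎

## D Proof of Theorem 3

Write $e_t=p_t/b_t$, so that $x_{t+1}=x_t-\eta e_t$. Define $K_t=\sum_k\|p_{t,k}\|^2/b_{t,k}$.

**Proposition 3.** *If $\theta\ge1/n$, then $\sum_t\|e_t\|^2\le16JT$ and $\mathbb E\sum_tK_t\le16T\mathcal E$.*

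*Proof of Theorem 3 assuming Proposition 3.* By (A1), $\theta\,\mathbb E\|\bar g_t\|^2=\mathbb E\langle\bar g_t,p_t-\mu p_{t-1}\rangle$. Summation by parts gives
$$TR_T=\mathbb E\sum_{t\le T}\langle\bar g_t,p_t\rangle+\frac\mu\theta\,\mathbb E\langle\bar g_T,p_T\rangle+\frac\mu\theta\,\mathbb E\sum_{t<T}\langle\bar g_t-\bar g_{t+1},p_t\rangle .$$
Since $\|p_t\|^2\le2K_t$, the first term is at most $\frac12TR_T+16T\mathcal E$. The second is at most $J/\theta\le J\theta T\le T\mathcal E$.

For the third term, smoothness gives
$$\frac1\theta\langle\bar g_t-\bar g_{t+1},p_t\rangle\le\frac{L\eta}\theta\|e_t\|\|p_t\|\le\frac12\Big(\frac{L\eta}\theta\Big)^2\|e_t\|^2+K_t .$$
Proposition 3 now yields the first bound. If $f$ is a sum over blocks, we may instead apply smoothness in each block:
$$\langle\bar g_t-\bar g_{t+1},p_t\rangle\le L\eta\sum_k\|e_{t,k}\|\|p_{t,k}\|=L\eta K_t .$$
This yields the second bound. ∎

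*Proof of Proposition 3.* First work in one block. Since $\mu\le\beta$, Jensen's inequality gives
$$\|p_t\|^2\le\theta\sum_{i\le t}\mu^{t-i}\|g_i\|^2\le\theta nv_t,\qquad\text{so}\qquad\|e_t\|\le\sqrt{\theta n}.\tag{6}$$
Lemma 1(c) also gives $\|e_t\|\le\theta\sum_{i\le t}\mu^{(t-i)/2}\|u_i\|$. This kernel has mass at most $2$. Hence $\sum_t\|e_t\|^2\le16T$ in each block, which proves the first claim.

Expanding $\|p_t\|^2$ shows that the block's part of $K_t$ satisfies
$$K_t=\frac{b_{t-1}}{b_t}\Big(\mu^2K_{t-1}+2\mu\theta\langle g_t,e_{t-1}\rangle\Big)+\theta^2b_t\|u_t\|^2 .$$
We have $\mu b_{t-1}/b_t\le1$. Using Lemma 1(c), (6) and $\|g_t\|\le1$, we get
$$K_t\le\mu K_{t-1}+2\mu\theta\langle g_t,e_{t-1}\rangle+2\theta\sqrt{\theta n}\,(r_t+1/n)+2\theta^2\|u_t\|^2 .$$
Sum over $t$ and over the blocks, and divide by $\theta$. By Lemma 1 and $\sqrt{\theta/n}\le\theta$, the full vectors satisfy
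$$\sum_tK_t\le2\mu\sum_t\langle g_t,e_{t-1}\rangle+14J\theta T .\tag{7}$$

The vector $e_{t-1}$ is known before step $t$, so $\mathbb E\langle g_t,e_{t-1}\rangle=\mathbb E\langle\bar g_t,e_{t-1}\rangle$. For $t\ge2$, smoothness at $x_t$ gives
$$\eta\langle\bar g_t,e_{t-1}\rangle\le f(x_{t-1})-f(x_t)+\tfrac12L\eta^2\|e_{t-1}\|^2 .$$
Since $e_0=0$, it follows that $\mathbb E\sum_t\langle g_t,e_{t-1}\rangle\le\Delta/\eta+8JL\eta T$. Substituting into (7) gives $\mathbb E\sum_tK_t\le16T\mathcal E$. ∎
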